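# Swap and Average: A Short Proof that K-fold Cross-Validation Beats the Hold-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Kalai and Langford proved that, for $2<k<n$ and any learning algorithm that ignores the order of its examples, the *k-fold estimate* is strictly more accurate than a *hold-out estimate* on $n/k$ examples, unless the latter is already exact. Accuracy is measured by the variance or by any higher moment. We give a proof that, after Jensen's inequality, consists of one exchange of examples and two summations. It needs no specially constructed data sets, no orthogonal expansion, and no finiteness assumption on the instance space. Applied to blocks of examples, the same argument shows that each of these moments drops by a factor independent of $n$, $k$ and the algorithm.

## 1 INTRODUCTION

A learner with a single sample of $n$ examples has to use it twice: to find a hypothesis, and to report how good that hypothesis is. The report is judged by its *error discrepancy*, the difference between the estimated error and the true error.

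The *hold-out procedure* reserves part of the sample for testing and trains on the rest. The *k-fold procedure* cuts the sample into $k$ equal folds and lets each serve as the hold-out in turn. It reports the mean of the $k$ test errors, and it predicts with one of the $k$ hypotheses, chosen at random.

The main theorem of Blum, Kalai and Langford [1, Theorem 2] says that the k-fold discrepancy has strictly smaller moments than the discrepancy of one fold. By convexity, this comes down to showing that the discrepancies of the folds cannot always coincide unless they are zero. The original proof does so by working out how the errors of such an algorithm could depend on its training set. The same fact can now be deduced from sharp variance bounds [3, 9], whose proofs expand the errors into orthogonal components.

We use only the observation that averaging a fold's discrepancy over a test example deletes that example's term. If three folds always agree, then deleting any one term turns out to leave zero. A sum of two or more terms with this property is itself zero.

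## 2 PRELIMINARY DEFINITIONS

Examples $x_1,\dots,x_n$ are drawn independently from a distribution $\mathcal D$ on a space $X$, and are labelled by a target $f:X\to\{0,1\}$. A hypothesis $h:X\to[0,1]$ has error $e_h(x)=|h(x)-f(x)|$ at $x$, and *true error* $\bar e_h=E_{x\sim\mathcal D}[e_h(x)]$. An algorithm is *order-insensitive* if permuting its training examples does not change its output. Algorithms are deterministic unless stated otherwise. If $X$ is infinite, errors are assumed jointly measurable in the training and test examples. Equalities between random variables are meant with probability one.

For a bounded function $g$ of the data and a set $A$ of positions, $E_Ag$ is the average of $g$ over the examples $x_a$, $a\in A$, with the other examples held fixed. We write $E_b$ for $E_{\{b\}}$. Averaging is linear, and $E_AE_B=E_{A\cup B}$. Since the examples are i.i.d., if a permutation $\pi$ of the positions leaves $g$ unchanged, then $E_{\pi(A)}g$ is just $E_Ag$ with its arguments permuted, and so has the same distribution.

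## 3 K-FOLD ANALYSIS

Split the positions into folds $F_1,\dots,F_k$ of size $s=n/k$. Let $h_i$ be trained on the examples outside $F_i$, let $\bar e_i$ be its true error, and let $\hat e_i$ be its mean error on $F_i$. The signed discrepancy of fold $i$ has one term for each test example:

$$d_i=\hat e_i-\bar e_i=\sum_{a\in F_i}t_a,\qquad\text{where } t_a=\frac{e_{h_i}(x_a)-\bar e_i}{s}\ \text{ for } a\in F_i .$$

The k-fold estimate $\hat e_K$ is the mean of the $\hat e_i$, and the true error $\bar e_K$ of the k-fold hypothesis is the mean of the $\bar e_i$. Thus $\hat e_K-\bar e_K$ is the mean of the $d_i$, while a single hold-out has discrepancy $d_1$.

We start with the convexity step of [1], including its case of equality.

**Theorem 1** *For $m\ge1$,*

$$E[|\hat e_K-\bar e_K|^m]\le E[|\hat e_1-\bar e_1|^m].$$

*For $m>1$, equality forces $d_1=\dots=d_k$.*

**Proof.** Jensen's inequality gives $|\frac1k\sum_i d_i|^m\le\frac1k\sum_i|d_i|^m$. For $m>1$ it is strict wherever the $d_i$ are not all equal. Take expectations, noting that the $d_i$ are bounded and identically distributed. ■

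Equality can occur with an inexact hold-out when $k=2$ or $k=n$; see the examples in [1], where the leave-one-out case is credited to Kearns and Ron [6]. To exclude it for the remaining $k$, we need one identity, which says that *averaging over test examples deletes their terms*:

$$E_A\,d_i=\sum_{a\in F_i\setminus A}t_a\qquad\text{for every }A\subseteq F_i. \tag{1}$$

Indeed, $h_i$ does not depend on the examples in $F_i$. So a term $t_a$ with $a\notin A$ is untouched, while for $a\in A$ the averaging turns $e_{h_i}(x_a)$ into $\bar e_i$.

The next theorem is the main result of [1], where it is stated for finite $X$ and $m\ge2$.

**Theorem 2** *Let $2<k<n$, let the algorithm be order-insensitive, and assume $Pr[\hat e_1\ne\bar e_1]>0$. Then, for every $m>1$,*

$$E[|\hat e_K-\bar e_K|^m]<E[|\hat e_1-\bar e_1|^m].$$

**Proof.** Suppose not. Then $d_1=d_2=d_3$ by Theorem 1.

Take $a\in F_1$ and $b\in F_2$. Both $x_a$ and $x_b$ are training examples for $h_3$, so exchanging them leaves $d_3$, and hence $d_1$, unchanged. By (1), averaging $d_1$ over $F_1$ gives zero. By the exchange, so does averaging it over $(F_1\setminus\{a\})\cup\{b\}$. Using (1) again,

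$$0=E_b\,E_{F_1\setminus\{a\}}\,d_1=E_b\,t_a .$$

Sum over $a\in F_1$, and apply (1) to the second fold:

$$0=E_b\,d_1=E_b\,d_2=d_2-t_b .$$

Sum over $b\in F_2$:

$$0=(s-1)\,d_2 .$$

Since $k<n$, we have $s>1$. Hence $d_1=d_2=0$, contradicting $Pr[\hat e_1\ne\bar e_1]>0$. ■

Each restriction on $k$ was used once. The bound $k>2$ supplies a third fold that cannot see the exchange, and $k<n$ lets us divide by $s-1$.

It is suggested in [1] that order-insensitivity be obtained by shuffling the training set before each run, which makes the algorithm randomized. The proof covers any randomized algorithm whose runs use independent coins and whose output distribution ignores the order of the examples. Theorem 1 is unaffected, so suppose $d_1=d_2=d_3$. Let $\tilde d_i$ and $\tilde t_a$ be the averages of $d_i$ and $t_a$ over the coins. They satisfy (1), we have $\tilde d_1=\tilde d_2=\tilde d_3$, and $\tilde d_3$ is unchanged by the exchange. The three displays therefore give $\tilde d_2=0$. Given the data, $d_1$ and $d_2$ are independent, so $E[d_1^2]=E[d_1d_2]=E[\tilde d_1\tilde d_2]=0$, the same contradiction.

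The condition $m>1$ cannot be dropped. Let $\mathcal D$ be uniform on $\{0,1\}$ and let $f=0$. Let the algorithm output $h(x)=x$ if all its training examples are $1$, and $h=0$ otherwise. If all $n$ examples are $1$, then every $d_i$ is $1/2$. Otherwise at most one $d_i$ is nonzero. In both cases $|\sum_i d_i|=\sum_i|d_i|$, so the first absolute moments are equal.

## 4 UNIFORM GAP ANALYSIS

The proof of the main theorem is complete, and this section records a by-product. Blum, Kalai and Langford asked how large the advantage of the k-fold estimate is. If we exchange half a fold at a time, the three steps above give a bound that does not deteriorate with the sample size.

**Theorem 3** *Let $2<k<n$ and let the algorithm be order-insensitive. Then, for every $m\ge2$,*

$$E[|\hat e_K-\bar e_K|^m]\le(1-30^{-m})\,E[|\hat e_1-\bar e_1|^m].$$

**Proof.** Write $\|g\|=E[|g|^m]^{1/m}$. By Jensen's inequality, no $E_A$ increases this norm. Permuting the folds permutes the $d_i$, so all pairs $(d_i,d_j)$ with $i\ne j$ have the same distribution. Put $\delta=\|d_1-d_2\|$ and $r=\lceil s/2\rceil$. By (1),

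$$\|E_{F_1}d_3\|=\|E_{F_1}(d_3-d_1)\|\le\delta .$$

Take $A\subseteq F_1$ and $B\subseteq F_2$ with $|A|\le|B|=r$. Exchanging $A$ with $|A|$ positions of $B$ leaves $d_3$ unchanged. Averaging also over the rest of $B$, we get $\|E_BE_{F_1\setminus A}d_3\|\le\delta$. Replacing $d_3$ by $d_1$ costs at most $\delta$, so (1) gives

$$\Big\|E_B\sum_{a\in A}t_a\Big\|\le2\delta .$$

Two such sets $A$ partition $F_1$. Hence $\|E_Bd_1\|\le4\delta$, and so $\|E_Bd_2\|\le5\delta$. By (1), the mean of $E_Bd_2$ over all $r$-element subsets $B$ of $F_2$ is $(1-r/s)\,d_2$. Since $s\ge2$, we have $1-r/s\ge1/3$. Therefore

$$\|d_1\|=\|d_2\|\le15\,\delta. \tag{2}$$

We finish with Clarkson's inequality [2]: for real $u,v$ and $m\ge2$,

$$\Big|\frac{u+v}2\Big|^m+\Big|\frac{u-v}2\Big|^m\le\Big(\frac{u^2+v^2}2\Big)^{m/2}\le\frac{|u|^m+|v|^m}2 .$$

As $\hat e_K-\bar e_K$ is the mean of $(d_i+d_j)/2$ over all pairs $i<j$, convexity, Clarkson's inequality and (2) give

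$$\|\hat e_K-\bar e_K\|^m\le\Big\|\frac{d_1+d_2}2\Big\|^m\le\|d_1\|^m-\Big(\frac\delta2\Big)^m\le(1-30^{-m})\,\|d_1\|^m .\qquad\blacksquare$$

## 5 RELATED WORK, FUTURE WORK, AND CONCLUSIONS

The closest argument is the original one [1], and two of our ingredients come from it: the reduction by Jensen's inequality, and the exchange between two folds that a third fold cannot detect. From there, that proof compares four data sets to show that $e_h(x)-e_h(y)$ survives the replacement of one training example. It chains such replacements to connect all training sets, deduces that $e_h(x)-\bar e_h$ does not depend on the training set, and ends with a fifth data set in which two folds consist of repeated examples. Finiteness of $X$ ensures that these data sets have positive probability. Identity (1) and two summations replace all of these steps.

Pintelas [9, Theorem 2 and Corollary 3] and Du, Liu, Li and Guo [3, Theorem 1] recently determined the largest possible ratio of the k-fold variance to the hold-out variance. Both use the Hoeffding decomposition [4], count the components of each order that two folds can share, and maximize over the order. The resulting ratio is below one for $2<k<n$. Together with Theorem 1, their bounds therefore also imply Theorem 2, including infinite $X$ and $1<m<2$, so our contribution to that theorem is the proof rather than the statement. Averaging over the other examples of a fold also appears in [3], as a step in bounding covariances. Our argument needs neither the decomposition nor the counting.

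Kale, Kumar and Vassilvitskii [5] and Kumar, Lokshtanov, Vassilvitskii and Vattani [7] quantify the variance reduction under stability assumptions. Nachum, Urbanke and Weinberger [8] show that for some algorithms the gain is only a constant factor. At $m=2$, Theorem 3 is much weaker than the sharp bounds of [3, 9]. Its interest lies in the higher moments, for which we know of no earlier uniform gap. We have not optimized the constant, and finding the best one for $m>2$ is a natural next problem.

In summary, k-fold cross-validation strictly beats the hold-out because exact agreement among three folds would let averaging over a single test example erase a fold's whole discrepancy, when it can erase only one term.
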